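# Effective action of a supersymmetric non-linear sigma model in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rançon and Balog computed the generating function of the zero-dimensional supersymmetric sigma model of the unitary class and found that it has no Legendre transform at physical sources. We prove that an effective action does exist once the transform is restricted to suitable components of the source. This holds on every finite graph, for all non-negative couplings and all positive level broadenings. The transform in the eight transverse components exists near every physical source, and its two-point vertex is bounded above and below uniformly in the volume. The transform in one light-like component is convex and exists for all positive fields. Both obey an exact flow equation that starts from the zero-dimensional formula. For a real three-parameter family of constant sources, we bound the generating function on both sides, independently of the graph and of the couplings. On hypercubic lattices the upper bound is attained in the limit of small sources, at small coupling in any dimension and at every coupling in one dimension. This gives the infrared effective potential in those regimes in closed form.

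## I. Introduction

The long-distance physics of a weakly disordered conductor is encoded in Efetov's supersymmetric non-linear sigma model [1]. Its three-dimensional Anderson transition lies outside the range of perturbation theory, which makes it a natural target for the functional renormalization group (FRG) [2]. The lattice FRG starts from decoupled sites and follows the effective action, the Legendre transform of $W=\ln Z$, while the couplings are switched on [3].

Rançon and Balog [4] computed the required one-site generating function for an arbitrary source in the unitary class. They observed that all physical sources give the same average field, so that the Legendre transform does not exist. They left two problems open: to devise an FRG scheme compatible with this structure, and to obtain the generating function for constant sources beyond zero dimension.

We solve the first problem, and the infrared limit of the second in the insulating regime. All results concern the unitary class with non-negative couplings and positive broadening.

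1. On any finite graph, the Legendre transform in the transverse sources exists near each physical source. Its two-point vertex obeys volume-independent bounds (Theorem 1).
2. A light-like component of the superfield has a true joint probability law. Its effective action is convex and finite for all positive fields (Theorem 2). Both effective actions obey a closed flow equation.
3. For constant sources with real $I_F\ge0$, $I_B>0$ and $i_1\le0$, in the invariants of [4], every graph with $N$ sites satisfies (Theorem 3)
$$I_F-I_B\ \le\ \frac1N\ln Z\ \le\ \frac{I_F^2-I_B^2-i_1}{2I_B}.$$
4. On $\mathbb Z^d$ with fixed boundary field, the free energy for these sources has a thermodynamic limit. For small sources it saturates the upper bound if the coupling is small or if $d=1$ (Theorem 4).

Several ingredients have a history. Transforming only the transverse sources is the procedure of perturbative sigma models [5]; the point here is that it never becomes singular at any finite coupling. The one-site law of the light-like component is the known distribution of the local density of states [6]. A positive field measure and a martingale in the boundary conditions are basic tools for the simpler $H^{2|2}$ model [7]. A rigorous passage from block random matrices to the sigma model, for constant diagonal sources, is in [8]. We use instead the color-flavor transformation [9] and Lloyd's averaging formula [10]. Our upper bound rests on a determinant inequality related to the Minami estimates [11]; unlike those, it also covers perturbations of indefinite sign. Localization at small coupling is obtained by the fractional moment method for block matrices [12].

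Section II defines the generating function and represents it by random matrices. The effective actions and their flow are constructed in Section III. Section IV treats constant sources and the effective potential, and Section V discusses what remains open. Two proofs are placed in appendices.

## II. Generating function: definition, convergence and representation

### A. Definition of the generating function

We keep the conventions of [4]. The $4\times4$ supermatrices act in the advanced-retarded ($AR$) and Fermi-Bose ($FB$) spaces, and $\Lambda={\rm diag}(1,1,-1,-1)$. The supertrace is the $FF$ trace minus the $BB$ trace; on a single $2\times2$ block it is written str. The field is
$$Q=(1+\omega)\Lambda(1+\omega)^{-1},$$
where $\omega$ is the $AR$-off-diagonal matrix of rational coordinates. The invariant Berezin measure $\mathcal DQ$ is normalized by $\int\mathcal DQ\,e^{\gamma\,{\rm Str}\,\Lambda Q}=1$.

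Let $V$ be a set of $N$ sites, with couplings $\beta_{xy}=\beta_{yx}\ge0$ and $\beta_{xx}=0$. The generating function is
$$Z[J]=\int\prod_x\mathcal DQ_x\,\exp\Big(\frac12\sum_{x,y}\beta_{xy}\,{\rm Str}\,Q_xQ_y+\sum_x{\rm Str}\,J_xQ_x\Big).\tag{1}$$
A source is *physical* if $J_x=\gamma_x\Lambda$, with level broadenings $\gamma_x>0$. For a single site, Ref. [4] gives
$$Z_0[J]=e^{-I_B}\Big(\cosh I_F+\frac{I_F^2+I_B^2-i_1}{2I_FI_B}\sinh I_F\Big).\tag{2}$$
For $J={\rm diag}(l^A_F,l^A_B,l^R_F,l^R_B)$, the invariants are $I_F=l_F^A-l_F^R$, $I_B=l_B^A-l_B^R$ and $i_1=({\rm Str}\,J)^2$.

### B. Convergence

Put $P=Q\Lambda=(1+\omega)(1-\omega)^{-1}$. The numerical part of $P_{FF}$ is unitary. That of $P_{BB}$ is positive with determinant one, and we call its trace $\lambda$. In a finite set of rational charts, the Grassmann coefficients of $Q$ and the density of $\mathcal DQ$ grow at most like powers of $\lambda$.

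We write ${\rm Re}\,A=(A+A^\dagger)/2$. A source is *admissible* if the numerical part of $(J_x\Lambda)_{BB}$ has positive definite real part at every site. The source term then decays exponentially in each $\lambda_x$. The numerical part of ${\rm Str}\,Q_xQ_y$ is at most $2-{\rm tr}(Q_xQ_y)_{BB}\le0$. Hence $Z$ is holomorphic on admissible sources.

The hyperbolic triangle inequality gives $\lambda_y\le\lambda_x\,{\rm tr}(Q_xQ_y)_{BB}$. So $Z$ stays finite and continuous when some real parts become semi-definite, provided one of them remains definite in each connected component.

### C. Random matrix representation

Let $u_x$ be independent Haar matrices in $U(M)$, and let $u=\oplus_xu_x$. On $\mathbb C^V\otimes\mathbb C^M$ define the Hermitian matrix $H$ by
$$iH=M\frac{1+u}{1-u}+i\tau,\qquad \tau_{xy}=\sqrt{M\beta_{xy}} .$$
Identity factors are left implicit. Put $\mathcal U={\rm diag}(u,u^\dagger)$ in $AR$ space.

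We use Zirnbauer's color-flavor transformation [9] at each site, in the form it takes after the Gaussian integration. Let $M$ be large enough, and let $S$ be an even supermatrix on $\mathbb C^V\otimes\mathbb C^{2|2}$ whose numerical $BB$ block has norm less than one. Then
$$\mathbb E\,{\rm Sdet}(1+\mathcal US)=\int\prod_x\mathcal DQ_x\left(\frac{{\rm Sdet}(1+\omega S)}{{\rm Sdet}(1-\omega)}\right)^M .\tag{3}$$
The identity remains true if, at some sites, one sets $u_y=0$ and $\omega_y=0$ instead of integrating.

**Lemma 1.** *Let $J$ be admissible, and let $\mathcal A=(J+i\tau)\Lambda/M+O(M^{-3/2})$ be an even supermatrix on $\mathbb C^V\otimes\mathbb C^{2|2}$. Then, locally uniformly in $J$,*
$$\lim_{M\to\infty}\mathbb E\,{\rm Sdet}\Big(\mathcal A+\frac{1+\mathcal U}{1-\mathcal U}\Big)=Z[J].\tag{4}$$
*In particular $Z[J]=\lim\mathbb E\,{\rm Sdet}(J+iH)$. If $u_y=0$ at some sites, the limit is (1) with $Q_y$ frozen to $\Lambda$ at those sites.*

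*Proof.* For large $M$, the numerical part of $\mathcal A_{BB}$ has real part at least $\epsilon/M$ for some $\epsilon>0$. Take $S=(1-\mathcal A)(1+\mathcal A)^{-1}$ in (3) and multiply by ${\rm Sdet}(1+\mathcal A)^M$. Since ${\rm Sdet}(1-\mathcal U)={\rm Sdet}\,P=1$, the expectation in (4) equals
$$\int\prod_x\mathcal DQ_x\ {\rm Sdet}(1+K)^M,\qquad K=P^{-1}\mathcal A .$$
Write
$$M\,{\rm Str}\ln(1+K)=M\,{\rm Str}\,K-M\int_0^1 s\,{\rm Str}\big[K^2(1+sK)^{-1}\big]ds .$$
Because $\tau$ has zero diagonal, this converges pointwise to the exponent in (1).

It remains to dominate the integrand. The numerical part of $(P+s\mathcal A)^{-1}$ is bounded by $\max_x\lambda_x$ in the $BB$ sector and by 2 in the $FF$ sector. All Grassmann coefficients of the last display are therefore bounded by a fixed polynomial in the $\lambda_x$, uniformly in $M$.

The numerical $FF$ factor of ${\rm Sdet}(1+K)^M$ is bounded, by the same expansion. For the numerical $BB$ factor, use $|\det A|\ge\det{\rm Re}\,A$, valid when ${\rm Re}\,A>0$. It gives the bound $\prod_x(1+\epsilon\lambda_x/M)^{-M}$, which is at most $C_p\prod_x\lambda_x^{-p}$ for $M\ge p$. Dominated convergence applies. ∎

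Derivatives with respect to $J$ converge as well. Below, "lim" means $M\to\infty$ at fixed $V$.

For a physical source let $\Pi_x$ be the projector on site $x$, and put
$$L=\gamma+iH,\qquad G=L^{-1},\qquad g_x={\rm tr}\,\Pi_xG,\qquad\rho={\rm Re}\,G .$$
Then
$$\rho=G\gamma G^\dagger=G^\dagger\gamma G,\qquad0\le\rho\le\gamma^{-1}.\tag{5}$$
We write $G_{xy}$ for the blocks of $G$ and $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

If $u_x$ is replaced by $zu_x$, then $G$ is bounded and holomorphic in $|z|<1$. The mean value property gives *Lloyd's formula*: averaging a polynomial in the entries of $G$ over $u_x$ amounts to setting $u_x=0$. Averaging over all sites replaces $G$ by $(\gamma+M+i\tau)^{-1}$. Thus
$$\lim\mathbb E\,g_x=\lim\mathbb E\,g_xg_y=1,\qquad\lim\mathbb E\,{\rm tr}\,\Pi_xG\Pi_yG=0 .\tag{6}$$

## III. Construction of the effective action

### A. Transverse components

Write the source in $AR$ blocks as
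$$J_x=\gamma_x\Lambda+\begin{pmatrix}X_x&\eta_x\\ \bar\eta_x&Y_x\end{pmatrix}.$$
Set $\gamma_-=\min_x\gamma_x$ and $\gamma_*=\max_x\gamma_x+3\max_x\sum_y\beta_{xy}$.

**Theorem 1.** *For every finite graph, all $\beta_{xy}\ge0$ and all $\gamma_x>0$,*
$$W=\sum_x({\rm str}X_x-{\rm str}Y_x)-\sum_{x,y}R_{xy}\,{\rm str}X_x\,{\rm str}Y_y+\sum_{x,y}D_{xy}\,{\rm str}(\eta_y\bar\eta_x)+\dots\tag{7}$$
*up to terms of third order. The matrix $D$ is symmetric, has non-negative entries, and satisfies*
$$\sum_yD_{xy}\gamma_y=1,\qquad\gamma_-\le D^{-1}\le 32\,\gamma_*^3/\gamma_-^2 .\tag{8}$$
*Consequently, the Legendre transform from $(\bar\eta,\eta)$ to $\pi=\langle Q^{AR}\rangle$, $\bar\pi=\langle Q^{RA}\rangle$,*
$$\Gamma_\perp[\pi,\bar\pi;X,Y]=\sum_x{\rm str}(\eta_x\bar\pi_x+\bar\eta_x\pi_x)-W,$$
*exists and is analytic near the origin. Its two-point vertex there is $D^{-1}$.*

By (7), the Hessian of $W$ vanishes on all $X,Y$ of zero supertrace. The obstruction found in [4] thus persists at every physical source, constant or not. Theorem 1 shows that it never reaches the transverse sector.

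*Proof.* By Lemma 1, $Z$ is the limit of
$$\mathbb E\,{\rm Sdet}\big(1+{\rm diag}(G,-G^\dagger)(J-\gamma\Lambda)\big).$$
Expanding to second order and using (6) gives (7), with
$$R_{xy}=\lim\mathbb E\,g_x\bar g_y-1,\qquad D_{xy}=\lim\mathbb E\|G_{xy}\|_2^2 .$$
The matrix $D$ is symmetric because $H$ and $H^T$ have the same law. The sum rule follows from (5) and (6). It bounds the row sums of $D$, so $D\le1/\gamma_-$.

For the opposite bound, let $A=\sum_xA_x\Pi_x$ with real $A_x$. By (6),
$$\sum_{x,y}A_xD_{xy}A_y=2\lim\mathbb E\,{\rm tr}(A\rho A\rho).\tag{9}$$
The trace on the right increases with $\rho$ on positive matrices. We compare with the uniform broadening $\gamma_*$, marked by a star. The resolvent identity $G_*=G(1-(\gamma_*-\gamma)G_*)$ gives $G_*G_*^\dagger\le4GG^\dagger$. Hence $\rho_*\le4\gamma_*\rho/\gamma_-$, and
$$D\ge(\gamma_-/4\gamma_*)^2\,D_* .$$

We now show that $D_*$ is diagonally dominant. By Lloyd's formula, the conditional mean of $(G_*)_{xx}$ given $u_x$ is
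$$\Big(\gamma_*+\sigma+M\frac{1+u_x}{1-u_x}\Big)^{-1},$$
where the scalar $\sigma$ tends to $\sum_y\beta_{xy}\le\gamma_*/3$. The squared Hilbert-Schmidt norm of this matrix is the trace of its real part divided by $\gamma_*+{\rm Re}\,\sigma$. The mean of that trace tends to one. Jensen's inequality then gives $(D_*)_{xx}\ge3/(4\gamma_*)$.

The rows of $D_*$ sum to $1/\gamma_*$, so Gershgorin's theorem yields $D_*\ge1/(2\gamma_*)$. This proves (8). The inverse function theorem gives the last assertion. ∎

### B. Light-like component

Let $n$ be the supermatrix whose only non-zero block is
$$n_{BB}=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix},$$
and put $\nu(Q)=-{\rm Str}\,nQ$. The sources $J_x=\gamma_x\Lambda+k_xn$ are admissible on the domain $\mathcal K=\{k:\ k_x>-\gamma_x\text{ for all }x\}$. We write $Z[k]$ and $W[k]$ for their generating functions.

**Theorem 2.** *For every finite graph, all $\beta_{xy}\ge0$ and all $\gamma_x>0$, there is a probability measure $\mu$ on $[0,\infty)^V$ such that*
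$$Z[k]=\int e^{-k\cdot\nu}\,d\mu(\nu),\qquad k\in\mathcal K .$$
*The map $k\mapsto-\nabla W[k]$ is an analytic diffeomorphism from $\mathcal K$ onto an open set $\mathcal O$ that contains the physical point $\nu\equiv1$. The effective action*
$$\Gamma[\nu]=\sup_{k\in\mathcal K}\big(-k\cdot\nu-W[k]\big)$$
*is finite and convex on $(0,\infty)^V$. It is analytic on $\mathcal O$, with positive definite Hessian there.*

*Proof.* Since $n$ has rank one, Lemma 1 gives
$$Z[k]=\lim\mathbb E\,\det(1+k\rho)^{-1}.\tag{10}$$
Given $H$, let $\varphi$ be a complex Gaussian vector with covariance $\rho$. By (5), this is the wave excited by a white noise source. For $k\in\mathcal K$, the expectation in (10) is the Laplace transform of the intensities $\nu_x=\|\Pi_x\varphi\|^2$; it is finite because $\rho\le\gamma^{-1}$.

These Laplace transforms converge on an open convex set containing the origin. The laws therefore converge, with all moments, to a measure $\mu$ with transform $Z[k]$. Its mean is $\nu\equiv1$ by (6).

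The variance of $A\cdot\nu$ is at least its mean conditional variance $\mathbb E\,{\rm tr}(A\rho A\rho)$. By (8) and (9), $\mu$ is not supported on any hyperplane. Hence the Hessian of $W$ is positive definite throughout $\mathcal K$. This gives the diffeomorphism and the properties of $\Gamma$ on $\mathcal O$.

For finiteness, put $k_+=\max(0,\max_xk_x)$ and $a=\sqrt{k_+\gamma_*}$. Then $LL^\dagger+k_+\gamma\le(L+a)(L+a)^\dagger$, so
$$\ln\det(1+k_+\rho)\le2\ln\Big|\frac{\det(L+a)}{\det L}\Big|=2\int_0^a{\rm Re}\,{\rm tr}(L+s)^{-1}ds .$$
The mean of the right side tends to $2Na$. Jensen's inequality and the monotonicity of $W$ give $W[k]\ge-2N\sqrt{k_+\gamma_*}$. The supremum defining $\Gamma$ is thus finite whenever all $\nu_x>0$. ∎

### C. Flow equation

Let $\beta(s)$, $0\le s\le1$, be a continuously differentiable path of non-negative couplings with $\beta(0)=0$. For example, one may connect the lattice in blocks of increasing size, which provides a running infrared cutoff.

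The sign condition matters for the choice of regulator. Suppose that some $\beta_{xy}<0$. Move the bosonic parts of $Q_x$ and $Q_y$ in opposite directions along a geodesic, keeping the other fields fixed. The numerical part of the weight in (1) then grows without bound.

For either effective action, split the source into the transformed components $j$ and the spectators $m$. The average field splits accordingly as $\mathcal Q=(\phi,-\partial\Gamma/\partial m)$, and $j=\partial\Gamma/\partial\phi$. In the light-like case $j=-k$. Since $Z[k]>0$, Theorem 2 and the implicit function theorem extend $\Gamma$ analytically to small values of the fifteen spectators at each site.

**Corollary.** *Along any such path, each of the two effective actions satisfies, on the domain where it was shown to be analytic,*
$$\partial_s\Gamma=-\frac12\sum_{x,y}\dot\beta_{xy}\,{\rm Str}\,\mathcal Q_x\mathcal Q_y-\frac12\,{\rm STr}\left[\dot\beta\begin{pmatrix}\Gamma_{\phi\phi}^{-1}&-\Gamma_{\phi\phi}^{-1}\Gamma_{\phi m}\\-\Gamma_{m\phi}\Gamma_{\phi\phi}^{-1}&\Gamma_{m\phi}\Gamma_{\phi\phi}^{-1}\Gamma_{\phi m}-\Gamma_{mm}\end{pmatrix}\right].\tag{11}$$
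*Its initial condition is the corresponding transform of $\sum_x\ln Z_0[J_x]$.*

Here the second derivatives of $\Gamma$ are the blocks of the graded Jacobian of $(\phi,m)\mapsto(\partial_\phi\Gamma,\partial_m\Gamma)$. The symbol ${\rm STr}[\dot\beta\,\cdot\,]$ denotes contraction with the bilinear form $\sum\dot\beta_{xy}\,{\rm Str}\,Q_xQ_y$.

*Proof.* We have $\partial_s\Gamma=-\partial_sW=-\frac12\sum\dot\beta_{xy}\langle{\rm Str}\,Q_xQ_y\rangle$. The connected part of this average is the contraction of $\partial\mathcal Q/\partial J$. Solving $dj=\Gamma_{\phi\phi}d\phi+\Gamma_{\phi m}dm$ for $d\phi$ identifies this Jacobian with the matrix in (11). By Theorems 1 and 2, $\Gamma_{\phi\phi}$ is invertible for every $s$. ∎

Equation (11) is Wetterich's equation [2] with the spectators carried along as parameters. It is closed and involves no approximation.

## IV. Constant sources and the effective potential

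### A. Universal bounds

Consider the sources
$$J_x={\rm diag}(\gamma_x+\delta,\ \gamma_x,\ -\gamma_x-\bar\delta,\ -\gamma_x),\qquad\delta\in\mathbb C .\tag{12}$$
For uniform $\gamma$, they have $I_B=2\gamma$, $I_F=2\gamma+2\,{\rm Re}\,\delta$ and $i_1=-4({\rm Im}\,\delta)^2$. Define
$$w_{\rm met}=I_F-I_B=2\,{\rm Re}\,\delta,\qquad w_{\rm ins}=\frac{I_F^2-I_B^2-i_1}{2I_B}=2\,{\rm Re}\,\delta+\frac{|\delta|^2}{\gamma}.$$

**Theorem 3.** *For every finite graph, all $\beta_{xy}\ge0$ and every source (12) with uniform $\gamma>0$,*
$$e^{Nw_{\rm met}}\le Z\le e^{Nw_{\rm ins}} .$$

For $I_F\ge0$, neither exponent can be replaced by a better homogeneous function of degree one. Indeed, by (2), $\epsilon^{-1}\ln Z_0[\epsilon J]$ tends to $w_{\rm ins}$ as $\epsilon\to0$ and to $w_{\rm met}$ as $\epsilon\to\infty$.

The upper bound uses the following inequality, proved in Appendix A. We write $f_A$ for the principal submatrix of $f$ on an index set $A$.

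**Lemma 2.** *Let $v$ be a random unitary matrix whose law is unchanged when any column is multiplied by a phase. Let $q$ be diagonal with entries in $(0,1)$, and put $T=qv(1-qv)^{-1}$. Suppose that $\alpha\in\mathbb C$ is such that $f=1+\alpha T+\bar\alpha T^\dagger$ is positive definite for every unitary $v$. Then $\mathbb E\det f_A\le1$ for every $A$.*

*Proof of Theorem 3.* Allow at first a non-uniform $\gamma$, and put $\widehat Z_V=e^{-2|V|{\rm Re}\,\delta}Z$. By Lemma 1, $Z=\lim\mathbb E|\det(1+\delta G)|^2$.

Let $F\subset V$. By Lloyd's formula, averaging $\det(1+\delta G)$ over the $u_y$ with $y\in F$ sets them to zero. Jensen's inequality and Lemma 1 then give
$$\widehat Z_V\ge\widehat Z_{V\setminus F}.\tag{13}$$
On the right, the frozen sites change $\gamma_x$ into $\gamma_x+\sum_{y\in F}\beta_{xy}$. The choice $F=V$ is the lower bound.

For the upper bound, put
$$v=e^{-2i\tau/M}u,\qquad q=e^{-2\gamma/M},\qquad\xi=e^{-2(\gamma+\delta)/M}.$$
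Take $S$ block diagonal, with advanced blocks $\xi e^{-2i\tau/M}$ (fermionic) and $qe^{-2i\tau/M}$ (bosonic), and with their adjoints as retarded blocks. Then $\mathcal A=(1-S)(1+S)^{-1}$ has the form required in Lemma 1, and ${\rm Sdet}(1+\mathcal A)^M\to e^{2N{\rm Re}\,\delta}$. Using also the symmetry $u\to-u$, we obtain
$$\widehat Z_V=\lim\mathbb E\,\Big|\frac{\det(1-\xi v)}{\det(1-qv)}\Big|^2 .\tag{14}$$

Now let $\gamma$ be uniform. Then $(1-\xi v)(1-qv)^{-1}=1+(1-\xi/q)T$ and $(1-q^2)TT^\dagger=q^2(1+T+T^\dagger)$. The squared modulus of this matrix is therefore $c\,(1+\alpha T+\bar\alpha T^\dagger)$ for some $\alpha$, with
$$c=1+\frac{|\xi-q|^2}{1-q^2}.$$
It is positive definite when $|\xi|\ne1$. Lemma 2 bounds the expectation in (14) by $c^{NM}$, which tends to $e^{N|\delta|^2/\gamma}$. The case $|\xi|=1$ follows by continuity. ∎

On a vertex-transitive weighted graph with uniform $\gamma$, the *effective potential* $U(\nu)$ is $\Gamma/N$ at the constant field $\nu>0$. By symmetry and concavity, the supremum defining it may be restricted to constant $k$.

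Write $k=\gamma(r^2-1)$ with $r>0$. The determinant in (10) becomes $\det(H^2+\gamma^2)/\det(H^2+r^2\gamma^2)$. This is the case $I_F=2\gamma$, $I_B=2r\gamma$, $i_1=0$ of Theorem 3. Hence, for all couplings,
$$U_{\rm ins}(\nu)\le\frac{U(\nu)}{\gamma}\le U_{\rm met}(\nu),\tag{15}$$
where
$$U_{\rm ins}(\nu)=\max_{r>0}\Big[(1-r^2)\nu+r-\frac1r\Big],\qquad U_{\rm met}(\nu)=\frac{(\nu-1)^2}{\nu}.$$

### B. Explicit form in the insulating regime

Consider now $\mathbb Z^d$ with nearest-neighbor coupling $\beta$ and a uniform source (12). Let $Z_\ell$ be the generating function of a cube of side $\ell$, with $Q=\Lambda$ outside. The boundary adds a broadening $h_x$, equal to $\beta$ times the number of neighbors of $x$ outside the cube.

**Theorem 4.** *(a) For all $d$ and all $\beta\ge0$, the limit $w=\lim_{\ell\to\infty}\ell^{-d}\ln Z_\ell$ exists and lies between $w_{\rm met}$ and $w_{\rm ins}$.*

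*(b) Suppose that $\beta<(128d^2)^{-2}$, or that $d=1$ and $\beta\ge0$ is arbitrary. As $\gamma\to0$ with $\delta/\gamma$ fixed,*
$$w=\frac{I_F^2-I_B^2-i_1}{2I_B}+o(\gamma).\tag{16}$$
*The same holds for $N^{-1}\ln Z$ on cubic tori, uniformly in $N\ge1/\gamma$. On these tori, $U(\nu)/\gamma\to U_{\rm ins}(\nu)$ for every $\nu>0$, with the same uniformity.*

*Proof.* (a) Place $\lfloor\ell'/(\ell+1)\rfloor^d$ mutually non-adjacent cubes of side $\ell$ in a cube or torus of side $\ell'$, and freeze all other sites. By (13),
$$\ln\widehat Z\ge\Big\lfloor\frac{\ell'}{\ell+1}\Big\rfloor^d\ln\widehat Z_\ell\ge0 .\tag{17}$$
Applied to the torus of side $\ell+1$, this and Theorem 3 give
$$\ln\widehat Z_\ell\le(\ell+1)^d|\delta|^2/\gamma .\tag{18}$$
It follows that $\ell^{-d}\ln\widehat Z_\ell$ converges to $\sup_\ell(\ell+1)^{-d}\ln\widehat Z_\ell$, which lies in $[0,|\delta|^2/\gamma]$.

(b) Let $D$ be the matrix of Theorem 1 for the cube. By the sum rule (8),
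$$p=\ell^{-d}\sum_{x,y}D_{xy}h_y=1-\gamma\ell^{-d}\sum_{x,y}D_{xy}.$$
This is the probability that a particle escapes from the cube before it is absorbed. Appendix B shows that, under either hypothesis, there is a choice of $\ell=\ell(\gamma)$ such that
$$\ell\to\infty,\qquad\gamma\ell^d\to0,\qquad p\to0 .\tag{19}$$

Since $\rho\ge0$, we have $\mathbb E({\rm tr}\,\rho)^2\ge\mathbb E\,{\rm tr}\,\rho^2$. By (6) and (9), this becomes
$$\sum_{x,y}R_{xy}\ge\sum_{x,y}D_{xy}-2\ell^{2d}=\frac{\ell^d}{\gamma}\,(1-o(1)).$$

Regard $\delta$ and $\bar\delta$ as independent variables. Then $\widehat Z_\ell$ is entire, and by Lloyd's formula it equals one when either variable vanishes. By (18) and the Cauchy-Schwarz inequality, it is bounded by $e$ on the bidisc of radius $\delta_0=(\gamma/(\ell+1)^d)^{1/2}$. Cauchy's estimates and (7) give
$$\widehat Z_\ell=1+|\delta|^2\sum_{x,y}R_{xy}+O\big(|\delta/\delta_0|^3\big).$$
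The error is $O((\gamma\ell^d)^{3/2})$. Therefore
$$\ln\widehat Z_\ell\ge\ell^d\big(|\delta|^2/\gamma-o(\gamma)\big).$$
Insert this in (17). The condition $N\ge1/\gamma$ implies $\ell'/\ell\to\infty$, so we obtain the lower bound in (16), both for $w$ and for the tori. Part (a) and Theorem 3 give the upper bound.

Finally, $U(\nu)/\gamma$ is the supremum of a concave function of $k/\gamma=r^2-1$. We have just shown that this function converges pointwise to $(1-r^2)\nu+r-1/r$. The limit tends to $-\infty$ at both ends of the interval, so by concavity the suprema converge. ∎

## V. Discussion

The degeneracy found in [4] does not prevent a functional renormalization group for the supersymmetric sigma model. It determines which sources should be transformed. With the transverse or the light-like choice, the effective action exists at every finite non-negative coupling and positive broadening, and it obeys the closed equation (11). For the light-like choice, the rescaled potential is confined by (15) in every dimension. These bounds, together with (8) and (16), are exact constraints against which truncations of the flow can be tested.

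The results have three limits. The bounds (8) are uniform in the volume, but we have not shown that the domain of analyticity of $\Gamma_\perp$ is. The formula (16) holds only in the limit of small sources. And we have not constructed the critical point.

We expect that $U/\gamma$ tends to $U_{\rm met}$ in the metallic phase, and to an intermediate function at the Anderson transition. Neither statement is proved here. It would also be useful to extend the construction to the orthogonal and symplectic classes, to which Lemma 2 does not directly apply.

## Appendix A: Proof of the determinant inequality

It suffices to show that $\mathbb E\det f_{A\cup\{e\}}\le\mathbb E\det f_A$ for every index $e\notin A$. We also write $e$ for the corresponding basis vector.

Multiply column $e$ of $v$ by $z$, with $|z|\le1$, and call the result $v_z$. We prove the inequality for the average over $|z|=1$ at fixed $v$. The matrix $f$ is harmonic in $z$ and positive definite on the circle, hence positive definite on the disc.

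Let $\mathcal G=(1-qv_0)^{-1}$, so that $\mathcal Ge=e$. Put $\hat a=\mathcal Gqve$, $\hat g=\mathcal G^\dagger e$ and $b=e^\dagger\hat a$. The rank-one formula reads
$$T_z=T_0+\zeta\,\hat a\hat g^\dagger,\qquad\zeta=\frac{z}{1-bz}.$$
Here $|b|<1$, because $1-qv_z$ is invertible on the closed disc. On the circle, $\zeta$ has mean zero and $|\zeta|^2$ has mean $1/(1-|b|^2)$.

Let $a$ and $g$ be the restrictions of $\hat a$ and $\hat g$ to $A$, and let $F$ be the value of $f_A$ at $z=0$. Using the scalar product $\langle x,y\rangle=x^\dagger F^{-1}y$ and its norm, define
$$m=\langle g,a\rangle,\qquad\kappa=\|a\|\,\|g\|\ge|m|,\qquad b'=b-\alpha m .$$
Since $f_A=F+\alpha\zeta ag^\dagger+\bar\alpha\bar\zeta ga^\dagger$, we have
$$|1-bz|^2\,\frac{\det f_A}{\det F}=|1-b'z|^2-|\alpha z|^2\kappa^2 .$$
This is positive on the closed disc, which forces
$$|b'|+|\alpha|\kappa<1 .\tag{A1}$$

The difference $\det f_{A\cup\{e\}}-\det f_A$ is the determinant of $f_{A\cup\{e\}}$ with its $(e,e)$ entry lowered by one. In that matrix, subtract $g$ times the last row from the other rows, and perform the adjoint operation on the columns. The result is
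$$\begin{pmatrix}F'&y\\ y^\dagger&2\,{\rm Re}(\alpha\zeta b)\end{pmatrix},\qquad F'=F-2({\rm Re}\,\alpha)\,gg^\dagger,\qquad y=\bar\alpha g+\alpha\zeta(a-bg).$$
Its determinant is $2\,{\rm Re}(\alpha\zeta b)\det F'-y^\dagger{\rm adj}(F')\,y$. For any vector $x$,
$$x^\dagger{\rm adj}(F')\,x=\det F\,\Big[\|x\|^2-2\,{\rm Re}\,\alpha\,\big(\|x\|^2\|g\|^2-|\langle g,x\rangle|^2\big)\Big].$$
The average of the difference over the circle is therefore $-|\alpha|^2\,\Delta\,\det F/(1-|b|^2)$, where
$$\begin{aligned}\Delta&=(1-|b|^2)\|g\|^2+\|a-bg\|^2-2\,{\rm Re}\,\alpha\,(\kappa^2-|m|^2)\\&=\|a\|^2+\|g\|^2-2\,{\rm Re}(\bar b'm)-2\kappa^2\,{\rm Re}\,\alpha\\&\ge2\kappa\,\big(1-|b'|-|\alpha|\kappa\big).\end{aligned}$$
By (A1), $\Delta\ge0$. ∎

## Appendix B: Estimate of the escape probability

We prove (19). Constants may depend on $d$ and $\beta$, and we take $\gamma\le1$.

**A second moment bound.** Let the $\gamma_x>0$ be arbitrary. The derivation of (14) allows $\delta$ to depend on the site and $\bar\delta$ to be independent of $\delta$. Differentiation gives
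$$R_{xx}=\lim4M^{-2}\,\mathbb E|{\rm tr}\,T_{xx}|^2 .$$
Apply Lemma 2 with $A$ the block $x$ and $\alpha\to0$. At order $|\alpha|^2$ it gives $\mathbb E|{\rm tr}\,T_{xx}|^2\le\mathbb E\|T_{xx}\|_2^2$. The identity $(1+T)(1-q^2)(1+T)^\dagger=1+T+T^\dagger$, with $\mathbb E\,T=0$, bounds the right side by $M/(1-q_x^2)$. Thus $R_{xx}\le1/\gamma_x$, and
$$\lim\mathbb E({\rm tr}\,\Pi_x\rho)^2=1+R_{xx}/2\le1+1/\gamma_x .\tag{B1}$$

**Small coupling.** Let $L_0=\Sigma+M(1+u_x)(1-u_x)^{-1}$, where $\Sigma$ is fixed and ${\rm Re}\,\Sigma>0$. For $t>0$, Lloyd's formula gives $\mathbb E\,{\rm Re}(L_0+t)^{-1}\le1/M$. Hence, for any fixed matrix $B$,
$$\mathbb E\|(L_0+t)^{-1}B\|_2^2\le\|B\|_2^2/(Mt).$$
The case $B=1$ shows that $t\|(L_0+t)^{-1}\|\le1/2$ outside an event of probability at most $4t$. When this holds, $\|L_0^{-1}B\|_2\le2\|(L_0+t)^{-1}B\|_2$. Markov's inequality with $t=1/a$ yields
$$\mathbb P\big(\sqrt M\,\|L_0^{-1}B\|_2>a\|B\|_2\big)\le8/a ,$$
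and therefore
$$\mathbb E\|L_0^{-1}B\|_2^{1/2}\le\sqrt{32}\,M^{-1/4}\|B\|_2^{1/2}.\tag{B2}$$

Iterating the Schur complement formula writes $G_{xy}$ as a sum over self-avoiding paths $x=x_0,\dots,x_m=y$:
$$G_{xy}=\sum\big(-i\sqrt{M\beta}\big)^m\,G^{(0)}_{x_0x_0}\cdots G^{(m)}_{x_mx_m}.$$
Here $G^{(i)}$ is the resolvent with $x_0,\dots,x_{i-1}$ deleted. Each factor has the form $L_0^{-1}$, and the factors to its right do not depend on $u_{x_i}$. Averaging from left to right with (B2) gives
$$\mathbb E\|G_{xy}\|_2^{1/2}\le\sqrt{32}\sum_{m\ge|x-y|}\big(2d\sqrt{32}\,\beta^{1/4}\big)^m .$$
For $\beta<(128d^2)^{-2}$ this decays exponentially, uniformly in $M$, $\ell$ and $\gamma$.

By (5) and (B1), $\limsup\mathbb E\|G_{xy}\|_2^4\le2\gamma^{-3}$. Hölder's inequality between the exponents $1/2$ and $4$ gives
$$D_{xy}\le C\gamma^{-2}e^{-c|x-y|}.$$
Take $\ell=\lfloor\gamma^{-1/(2d)}\rfloor$. For sites $x$ farther than $\sqrt\ell$ from the boundary, $\sum_yD_{xy}h_y\to0$ uniformly. The other sites form a vanishing fraction of the cube, and each contributes at most one by (8). This proves (19).

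**One dimension.** Let $\beta>0$. By reflection symmetry,
$$\ell p=2\beta\lim\mathbb E\|G\Pi_1\|_2^2 .$$
We compare with the chain that has broadening $\epsilon+\beta\Pi_1$, where $0<\epsilon<\gamma$, and mark its quantities by a prime.

As $\epsilon\to0$, the law of $\nu'_x$ converges by Section II B. The limit is given by the standard one-dimensional recursion [1,13], which we recall. Since $n$ is nilpotent of rank one, $\beta Q+kn$ is conjugate to $\beta\Lambda+k\nu(Q)n$. For $k\ge0$, this gives
$$\int\mathcal DQ'\,e^{\beta\,{\rm Str}\,QQ'-k\nu(Q')}=\mathbb E\,e^{-k\nu(Q)\chi},$$
where $\chi$ has the one-site law of Theorem 2 at broadening $\beta$. Integrating from the free end shows that the limit of $\nu'_x$ is a product of $x$ independent copies of $\chi$. The variable $\chi$ has mean one and is not constant, so $\theta=\mathbb E\sqrt\chi<1$.

Given $H$, the Gaussian intensity $\nu'_x$ has mean ${\rm tr}\,\Pi_x\rho'$ and second moment at most $2({\rm tr}\,\Pi_x\rho')^2$. Hölder's inequality gives
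$$\sqrt{{\rm tr}\,\Pi_x\rho'}\le\sqrt2\ \mathbb E\big[\sqrt{\nu'_x}\,\big|\,H\big].$$
Also $\beta\|G'_{x1}\|_2^2\le{\rm tr}\,\Pi_x\rho'$ by (5). The variables $\sqrt{\nu'_x}$ are uniformly integrable, so
$$\limsup_{\epsilon\to0}\ \limsup_{M\to\infty}\ \mathbb E\|G'_{x1}\|_2\le\sqrt{2/\beta}\ \theta^x .$$

The resolvent identity $G=G'-G(\gamma-\epsilon+\beta\Pi_\ell)G'$ implies
$$\|G\Pi_1\|_2\le2\sum_x\|G'_{x1}\|_2+\frac\beta\gamma\|G'_{\ell1}\|_2 .$$
Take $\ell=\lfloor\gamma^{-3/4}\rfloor$. Then $\limsup_M\mathbb E\|G\Pi_1\|_2\le C$.

Site 1 has broadening at least $\beta$, so (5) and (B1) give $\limsup_M\mathbb E\|G\Pi_1\|_2^4\le C\gamma^{-2}$. Hölder's inequality between the exponents 1 and 4 yields $\ell p\le C\gamma^{-2/3}$. Hence $p=O(\gamma^{1/12})$, which proves (19). ∎
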